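# Endogenous Hubs and Two-Step Estimation in a Strategic Network Formation Model with Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridder and Sheng (2020) represent an individual's optimal links through an auxiliary variable, and their distribution theory assumes that this variable has a unique limit. This paper asks whether equilibrium respects that assumption. We show that on an open set of parameters no symmetric equilibrium does: identical individuals split into hubs and ordinary members. We characterize the limiting game without uniqueness and show that a network of low density must split if the spillover from friends in common is not small. Splitting changes estimation. The two-step quasi-maximum likelihood estimator can converge at rate $\sqrt n$ instead of $n$. In a four-parameter specification with an identified parameter and a unique limiting equilibrium it is inconsistent, although its first step is consistent. An estimator that imposes equilibrium on the same link frequencies is asymptotically normal at rate $n$ under a rank condition, which that specification satisfies.

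**Keywords:** network formation, clustering, hubs, two-step estimation, convex envelope, limiting game

## 1 Introduction

Incomplete information makes it possible to estimate a network formation game from one large network. The researcher estimates link probabilities by frequencies and substitutes them for the players' beliefs. Leung (2015) developed this method for utilities that are separable in one's own links. Ridder and Sheng (2020), henceforth RS, added a preference for friends in common. They summarize the interaction among an individual's links by an auxiliary variable that solves a maximin problem. If the population version of that problem has a unique solution (their Assumptions 6(ii) and O.F.1(ii)), links become independent as the number of individuals $n$ grows, and the two-step estimator converges at rate $n$.

Uniqueness looks like a mild condition, because a tie between distant optima is exceptional for given payoffs. But payoffs here depend on equilibrium beliefs. Suppose that links are complements for the individual and that dense linking by others lowers their value. The limiting best response then jumps from many links to few as the density crosses a threshold. If the threshold lies inside the jump, it is the only possible equilibrium density, and it can be reached only if some individuals choose many links and the rest choose few. Equilibrium thus produces the tie.

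In this paper, we work out the model without uniqueness. We show that limits of symmetric equilibria solve one continuous system of equations, built from a convex envelope of the cost of linking. An inequality involving only the link probabilities and the preference for friends in common tells us when individuals of one type must split into classes. It shows that a low density and a sizable spillover force a split.

We then study estimation. In a split equilibrium the sizes of the classes have sampling errors of order $n^{-1/2}$, and the best response has slope of order $\sqrt n$. The first-step error therefore moves the fitted probabilities by an amount that does not vanish. If the parameter can offset this movement, the two-step estimator converges at rate $\sqrt n$. If it cannot, the estimator may be inconsistent, and we prove that this happens on an open set. Imposing equilibrium restores consistency and, under a rank condition, the rate $n$. The main technical result is that the *inverse* of the best response converges together with its derivative, even though the derivative of the best response diverges.

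These findings contrast with those for games with a fixed number of players. There, two-step estimators are consistent but biased in small samples (Aguirregabiria and Mira, 2007), and suitable weights make them efficient (Pesendorfer and Schmidt-Dengler, 2008). The inconsistency in Pesendorfer and Schmidt-Dengler (2010) comes from iterating the best response, which our example does not do. Estimation subject to equilibrium constraints is familiar from Su and Judd (2012) and Egesdal, Lai and Su (2015). To our knowledge, it has not been shown to repair the rate or the consistency of a two-step network estimator with a consistent first step.

Several ingredients have precedents. One individual's problem is a zero-temperature mean-field model with random fields. For related models at positive temperature, Iacobelli and Külske (2010) show that Gaussian fluctuations select among tied states, and our Lemma A.1 is an analogue of their result. Aristoff and Zhu (2018) find a mixture of high and low out-degrees on the phase transition curve of a directed exponential random graph model, and Aristoff and Zhu (2015) find two-class structures when subgraph densities are constrained. In these papers the tie is imposed through the parameters or a constraint. Hubs among identical players arise under complete information in Galeotti and Goyal (2010). The way private shocks implement our mixtures is in the spirit of Harsanyi (1973). Our inversion follows Hotz and Miller (1993), in the convex form of Chiong, Galichon and Shum (2016).

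Section 2 sets out the model, and Section 3 derives the limiting game. Section 4 analyzes two-step estimation, Section 5 imposes equilibrium, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

There are $n$ individuals of $T$ observed types, with $n_t$ of type $t$. Put $m=n-1$ and $w_{n,st}=(n_t-1\{s=t\})/m$. Individual $i$ chooses directed links $G_{ij}\in\{0,1\}$. Her vector of *link shares* $Y_i\in\mathbb R^T$ has entries
$$Y_{it}=\frac1m\sum_{j\ne i,\ j\text{ of type }t}G_{ij}.$$
Under symmetric beliefs, $\mu_s$ denotes the mean of $Y_i$ for type $s$, and $\mu$ stacks these means. The link probabilities are $p_{st}=\mu_{st}/w_{n,st}$.

**Utility.** By equation (3.1) of RS, a portfolio $g$ with link shares $y$ gives an individual $i$ of type $s$ the expected utility
$$U_{ns}(\theta,\mu)'y+\tfrac12y'V_{ns}(\theta,\mu)y-\frac1m\sum_{j\ne i}g_j\epsilon_{ij}.\tag{2.1}$$
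The symmetric matrix $V_{ns}$ absorbs their factor $(n-1)/(n-2)$. In the leading specification, with limiting type frequencies $\pi_t$, the coefficients converge to
$$U_{st}=b_{st}+\beta_4p_{ts}+\beta_5\sum_u\pi_up_{ut}+\beta_6\sum_u\pi_up_{tu},\qquad V_{s,tu}=\gamma_{tu}(p_{tu}+p_{ut}).\tag{2.2}$$
Here $b_{st}$ is the dyadic utility, and $\gamma_{tu}$ measures the preference for friends in common. The coefficients $\beta_4,\beta_5,\beta_6$ measure reciprocity and the effects of the recipient's in-degree and out-degree. In limiting expressions, $p_{st}=\mu_{st}/\pi_t$.

**Information.** Types are public, and individual $i$ alone observes the shocks $\epsilon_{ij}$. We maintain the following assumption throughout. Logistic and normal shocks satisfy part (i).

**Assumption 1.** (i) The shocks are i.i.d. with a known cdf $F$, whose density $f$ is positive, bounded and continuously differentiable. Both $\epsilon_{ij}$ and $(f'/f)(\epsilon_{ij})$ have moments of all orders. (ii) Types are nonrandom and $n_t/n\to\pi_t>0$. (iii) The parameter space $\Theta$ is compact. The functions $U_{ns},V_{ns}$ are continuously differentiable and converge with their first derivatives, uniformly on compact sets, to $U_s,V_s$.

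**Symmetric equilibrium.** Let $\rho_{ns}(U,V)$ be the mean of the optimal link shares when (2.1) has coefficients $(U,V)$. Let $P_n(\theta,\mu)$ stack the vectors $\rho_{ns}(U_{ns}(\theta,\mu),V_{ns}(\theta,\mu))$. An equilibrium is a solution of
$$\mu=P_n(\theta,\mu).\tag{2.3}$$
One exists by Brouwer's theorem, as in Proposition 2.1 of RS. In equilibrium the $Y_i$ are independent, and identically distributed within a type.

## 3 Optimal Link Choices in a Large Network

An individual who links to a fraction $q$ of a type picks the partners with the smallest shocks. Her limiting cost is $L(q)=\int_0^qF^{-1}$. On the box $\mathcal Y=\prod_t[0,\pi_t]$ define
$$C_V(y)=\sum_t\pi_tL(y_t/\pi_t)-\tfrac12y'Vy,\qquad \mathcal M(U,V)=\arg\max_{y\in\mathcal Y}\{U'y-C_V(y)\}.$$
All maximizers are interior, because $F^{-1}$ diverges at $0$ and $1$. Let $\bar C_V$ be the largest convex function below $C_V$.

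**Lemma 3.1.**

(i) The map $\rho_{ns}$ is continuously differentiable, and $\rho_{ns}(\cdot,V)$ is a bijection from $\mathbb R^T$ onto $\prod_t(0,w_{n,st})$. Denote its inverse by $\Psi_{ns}(\cdot,V)$.

(ii) The gradient $\Psi(x,V)=\nabla\bar C_V(x)$ exists for interior $x$ and is jointly continuous. We have $U=\Psi(x,V)$ if and only if $x\in\operatorname{conv}\mathcal M(U,V)$. If $(x_n,V_n)\to(x,V)$, then $\Psi_{ns}(x_n,V_n)\to\Psi(x,V)$.

(iii) Let $V=\Phi\Lambda\Phi'$ be the spectral decomposition. The map $y\mapsto Vy$ is a bijection from $\mathcal M(U,V)$ onto the values of $\Phi\Lambda\omega$ at solutions $\omega$ of the limiting maximin problem (5.6) of RS.

By part (iii), the uniqueness assumption of RS says that $\mathcal M$ is a singleton. Part (ii) lets us do without it. Define
$$\Xi(\theta,\mu)=\big(U_s(\theta,\mu)-\Psi(\mu_s,V_s(\theta,\mu))\big)_{s\le T},\tag{3.1}$$
and define $\Xi_n$ likewise from $U_{ns},V_{ns},\Psi_{ns}$. Then (2.3) is equivalent to $\Xi_n=0$.

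Along a sequence of equilibria $\mu_n$, we say that type $s$ *splits* if $\liminf\mathbb E\|Y_i-\mu_{ns}\|^2>0$ for its members. Write $L(q\mid p)=L(q)-L(p)-L'(p)(q-p)$.

**Theorem 3.1 (Limiting Game).** Let $\mu_n$ be an equilibrium at $\theta_n$, with $(\theta_n,\mu_n)\to(\theta,\mu)$. Evaluate $U_s,V_s$ at the limit and put $\mathcal M_s=\mathcal M(U_s,V_s)$.

(i) Each $\mu_s$ is interior, $\Xi(\theta,\mu)=0$, and $\operatorname{dist}(Y_i,\mathcal M_s)=o_p(1)$ for members of type $s$.

(ii) Type $s$ splits, and $\mathcal M_s$ is not a singleton, unless
$$\tfrac12(y-\mu_s)'V_s(y-\mu_s)\le\sum_t\pi_tL(y_t/\pi_t\mid p_{st})\quad\text{for all }y\in\mathcal Y.\tag{3.2}$$

(iii) If $V_s$ has positive entries, then $\mathcal M_s$ is totally ordered by the componentwise order.

Part (iii) explains the word *hub*: a higher class links at least as much to every type. Condition (3.2) is global, so solving the first-order condition for the auxiliary variable does not verify it. It restricts the vector $V_s\mu_s$, which is the spillover from friends in common in the latent utility of a link.

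**Corollary 3.1.** Suppose that the shocks are logistic, $V_s$ has nonnegative entries, and $p_{st}\le\bar p<1$ for all $t$. Then type $s$ splits unless
$$\sum_t\pi_t(1-p_{st})(V_s\mu_s)_t\le\frac{2\bar p}{1-\bar p}\sum_t\pi_t\log\frac1{p_{st}}.$$

If the link probabilities are all of a small order $\bar p$, a type that does not split therefore has an average spillover of order at most $\bar p\log(1/\bar p)$, whatever the parameters.

**Example 3.1 (Identical individuals).** Let $T=1$ with logistic shocks. Then (2.2) becomes $U=\beta-\kappa p$ and $V=2\gamma p$, where $\kappa=-(\beta_4+\beta_5+\beta_6)$. The function
$$\bar v(p)=\frac{2\log((1-p)/p)}{1-2p},$$
known from the inequality of Kearns and Saul (1998), decreases from $\infty$ to $4$ on $(0,1/2)$. Let $\ell$ be its inverse. Suppose that
$$0<\gamma<\kappa,\qquad p^*=\frac{\beta}{\kappa-\gamma}\in(0,\tfrac12),\qquad v=2\gamma p^*>\bar v(p^*).\tag{3.3}$$
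Then $p^*$ is the only solution of $\Xi=0$, and $\mathcal M=\{\ell(v),1-\ell(v)\}$ with $\ell(v)<p^*$. Every sequence of equilibria splits, and (3.3) defines an open set. At $(\beta,\kappa,\gamma)=(1,14,10)$, about 15% of individuals link to 86% of the population, and the others link to 14%.

*Remark 3.1.* RS estimate $\gamma\approx884$ in a village of 395 people, computing the auxiliary variable from its first-order condition. With one type and this $\gamma$, condition (3.2) fails for $0.006\le p\le1/2$, that is, from a mean out-degree of about 2.4. Their specification has 36 types, and we have not evaluated (3.2) on their data. The calculation suggests that it should be checked.

For estimation we need derivatives. Call $(x,V)$ *regular* if three conditions hold:

- $\mathcal M(\Psi(x,V),V)$ consists of affinely independent points $y^1,\dots,y^K$, called *classes*.
- Each Hessian $H_k=\nabla^2C_V(y^k)$ is positive definite.
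- $x=\sum_k\lambda_ky^k$ with positive weights $\lambda_k$ that sum to one.

Put $A=(y^2-y^1,\dots,y^K-y^1)$ and $R=\sum_k\lambda_kH_k^{-1}$. Let the columns of $N$ be an orthonormal basis of the vectors orthogonal to the columns of $A$.

**Proposition 3.1.** Let $(x,V)$ be regular and $(x_n,V_n)\to(x,V)$. For large $n$, the map $\Psi_{ns}$ is continuously differentiable near $(x_n,V_n)$. The map $\Psi$ is differentiable at $(x,V)$, and $\nabla\Psi_{ns}(x_n,V_n)\to\nabla\Psi(x,V)$. For every symmetric $\dot V$,
$$\partial_x\Psi=B:=N(N'RN)^{-1}N',\qquad (y^k-y^1)'\partial_V\Psi[\dot V]=-\tfrac12\big(y^{k\prime}\dot Vy^k-y^{1\prime}\dot Vy^1\big).\tag{3.4}$$
In contrast, $\partial_U\rho_{ns}$ at $(\Psi_{ns}(x_n,V_n),V_n)$ has $K-1$ eigenvalues of exact order $\sqrt n$.

The choice of class is asymptotically a multinomial probit. Put $c^k=\Psi(x,V)+Vy^k$, and let $Z$ be centered normal with
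$$\operatorname{Cov}(Z_k,Z_l)=\sum_t\pi_t\operatorname{Cov}\big([c^k_t-\epsilon]_+,[c^l_t-\epsilon]_+\big).$$
For $a=(a_2,\dots,a_K)$ and $a_1=0$, let $\lambda(a)$ list the probabilities that $k=2,\dots,K$ maximizes $a_k+Z_k$. The Appendix shows that $\lambda$ is invertible. We write $a^0$ for the solution of $\lambda(a^0)=(\lambda_2,\dots,\lambda_K)'$.

## 4 Estimation

We observe one network, generated by an equilibrium $\mu_n$ at an interior point $\theta_0$ of $\Theta$. Write $\Xi_\theta,\Xi_\mu$ for the derivatives of $\Xi$ at $(\theta_0,\mu_0)$.

**Assumption 2.** (i) $\mu_n\to\mu_0$, and $(\mu_{0s},V_s(\theta_0,\mu_0))$ is regular for every $s$. (ii) $\Xi_\mu$ is nonsingular. (iii) $\theta_0$ is the only solution in $\Theta$ of $\Xi(\theta,\mu_0)=0$, and $\Xi_\theta$ has full column rank.

From now on $A,N,B$ are block diagonal over sender types, and $\lambda,a^0$ are stacked. If type $s$ has $K_s$ classes, there are $r=\sum_s(K_s-1)$ ties. The uniqueness assumption of RS corresponds to $r=0$. Put
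$$\Delta_\theta=A'\Xi_\theta,\qquad\Delta_\mu=A'\Xi_\mu,\qquad\Gamma=-\Xi_\mu^{-1}\Xi_\theta.$$
By (3.4), $\Delta_\theta$ and $\Delta_\mu$ are the derivatives of the $r$ utility differences between classes, with the $y^k$ held fixed. Thus $\Delta_\mu A\ne0$ means that the sizes of the classes affect their relative payoffs, as they do in Example 3.1.

**First step.** Let $\hat\mu_s$ be the average of $Y_i$ over type $s$. Then $\hat p_{st}=\hat\mu_{st}/w_{n,st}$ is the frequency estimator of RS. Let $\hat\Omega$ be block diagonal with blocks $n_s^{-2}\sum_{i\text{ of type }s}(Y_i-\hat\mu_s)(Y_i-\hat\mu_s)'$.

**Lemma 4.1.** Under Assumption 2(i), there are matrices $A_n\to A$ and $N_n\to N$, with $N_n'A_n=0$, and a nonsingular $\Sigma$ such that
$$\Upsilon_n=\begin{pmatrix}\sqrt n(A_n'A_n)^{-1}A_n'\\ nN_n'\end{pmatrix}$$
satisfies $\Upsilon_n(\hat\mu-\mu_n)\to_d\mathcal N(0,\Sigma)$ and $\Upsilon_n\hat\Omega\Upsilon_n'\to_p\Sigma$. In particular, $\sqrt n(\hat\mu-\mu_n)\to_dA\zeta$, where $\zeta$ consists of the first $r$ coordinates of the normal limit.

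The vector $\zeta$ is the sampling error in the class sizes. All remaining directions are estimated at rate $n$.

**Second step.** A two-step estimator compares $\hat\mu$ with the fitted value $P_n(\theta,\hat\mu)$. The quasi-maximum likelihood estimator (QMLE), which maximizes (4.8) of RS and supplies their recommended instrument, minimizes
$$\mathcal L_n(\theta)=\sum_{s,t}\frac{n_s}{n}w_{n,st}\operatorname{kl}\Big(\hat p_{st},\frac{P_{n,st}(\theta,\hat\mu)}{w_{n,st}}\Big)$$
over $\Theta$. Here $\operatorname{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

**Asymptotic analysis.** The first result applies to any choice of instrument or weights.

**Theorem 4.1 (First-Step Error).** Suppose that Assumption 2(i) holds. If $\hat\theta=\theta_0+O_p(n^{-1/2})$, then
$$P_n(\hat\theta,\hat\mu)-\hat\mu=A\{\lambda(a^0+\tau_n)-\lambda(a^0)\}+o_p(1),\tag{4.1}$$
where $\tau_n=\sqrt n\{\Delta_\theta(\hat\theta-\theta_0)+\Delta_\mu(\hat\mu-\mu_n)\}$. If $\Delta_\mu A\ne0$, there are two consequences.

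(i) The residual $P_n(\theta_0,\hat\mu)-\hat\mu$ converges in distribution to a vector that is almost surely nonzero.

(ii) Every estimator with $P_n(\hat\theta,\hat\mu)-\hat\mu=o_p(1)$ satisfies $\Pr(\|\hat\theta-\theta_0\|\le\delta_n)\to0$ whenever $\delta_n=o(n^{-1/2})$.

A confidence set that contains an estimator as in (ii) and has diameter $O_p(1/n)$ therefore has coverage tending to zero. When the parameter can restore all $r$ ties, the QMLE does so, and it inherits the slow error.

**Theorem 4.2 (Asymptotic Distribution).** Suppose that Assumption 2 holds and that $\Delta_\theta$ has rank $r\ge1$. Then the QMLE satisfies $\sqrt n(\hat\theta-\theta_0)\to_d\mathcal H\zeta$ for a matrix $\mathcal H$ with $\Delta_\theta\mathcal H=-\Delta_\mu A$. The limit is normal, has rank at most $r$, and is nonzero if $\Delta_\mu A\ne0$.

When some tie cannot be restored, the criterion need not vanish near $\theta_0$. The QMLE may then prefer a weaker preference for friends in common, because that makes a broken tie less costly. Consider $T=3$, logistic shocks, $\theta=(\beta,\kappa,\gamma,\alpha)$, and
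$$U_{ss}=\beta-\kappa p_{ss},\qquad U_{st}=\alpha-\kappa p_{ts}\ \ (s\ne t),\qquad V_s=\operatorname{diag}(2\gamma p_{tt})_{t\le 3}.\tag{4.2}$$
The finite game is that of RS with intercept $\beta$, coefficient $\alpha-\beta$ on a difference in type, reciprocity $-\kappa$, and $\gamma_{tu}=\gamma1\{t=u\}$. Negative reciprocity describes relations that tend to run one way, such as advice.

**Theorem 4.3 (Inconsistency).** In (4.2), let $\pi_1,\pi_2,\pi_3$ be distinct, and let $(\beta_0,\kappa_0,\gamma_0\pi_s)$ satisfy (3.3) for each $s$. Fix $\bar\gamma>\gamma_0$. For all sufficiently negative $\alpha_0$, and every compact $\Theta\subset\{|\gamma|\le\bar\gamma\}$ with $\theta_0$ in its interior:

(i) The equation $\Xi(\theta_0,\mu)=0$ has exactly one solution. Assumption 2 holds for every sequence of equilibria, and $N'\Gamma$ has full column rank.

(ii) The QMLE is inconsistent: $\liminf_n\Pr(\|\hat\theta-\theta_0\|>\delta)>0$ for some $\delta>0$.

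The bound on $\alpha_0$ is locally uniform, so these conclusions hold on an open set of $(\theta_0,\pi)$.

The conditions hold, for instance, near $(\beta_0,\kappa_0,\gamma_0)=(1,14,30)$ with distinct type frequencies close to $1/3$.

## 5 Imposing Equilibrium

The difficulty comes from treating $\hat\mu$ as the players' belief. We can instead treat it only as data. Let $(\tilde\theta,\tilde\mu)$ solve
$$\min_{\theta\in\Theta,\ \mu}\ (\hat\mu-\mu)'\hat\Omega^{-1}(\hat\mu-\mu)\quad\text{subject to}\quad\mu=P_n(\theta,\mu).\tag{5.1}$$
Put $\hat\Gamma=(I-\partial_\mu P_n)^{-1}\partial_\theta P_n$, evaluated at $(\tilde\theta,\tilde\mu)$.

**Theorem 5.1 (Constrained Estimator).** Under Assumption 2, $\tilde\theta-\theta_0=O_p(n^{-1/2})$. If $N'\Gamma$ has full column rank, then
$$n(\tilde\theta-\theta_0)\to_d\mathcal N\big(0,(\Gamma_*'\Sigma^{-1}\Gamma_*)^{-1}\big),\qquad\Gamma_*=\begin{pmatrix}0\\N'\Gamma\end{pmatrix},$$
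and $n^2(\hat\Gamma'\hat\Omega^{-1}\hat\Gamma)^{-1}$ is consistent for the limiting variance.

Neither the estimator nor its standard errors require the researcher to know whether any type splits. The matrix $\hat\Omega$ supplies both rates. The rank condition asks that $\theta$ be locally identified from the directions that class sizes do not affect. Under the conditions of Theorem 4.3, the constrained estimator converges at rate $n$ while the two-step QMLE is inconsistent.

*Remark 5.1.* A minimizer of $\|\Xi(\theta,\hat\mu)\|$ provides a starting value without simulation. It is consistent whenever $\mu_n\to\mu_0$ and $\theta_0$ is the only solution of $\Xi(\theta,\mu_0)=0$, even without regularity. This follows from the continuity of $\Xi$, the compactness of $\Theta$, and $\hat\mu\to_p\mu_0$.

## 6 Conclusion

A preference for friends in common can divide identical individuals into hubs and ordinary members, and equilibrium sustains the required indifference on an open set of parameters. A consistent first step is then not enough for two-step estimation. Inverting the best response gives a continuous limiting game, and imposing equilibrium can recover the rate $n$.

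Our distributional results assume regularity, which we verify in the examples but do not prove to be generic. They are pointwise and do not cover the boundary at which a class disappears. Inference that is uniform across that boundary remains open.

## A Appendix

**Notation.** In Section A.1 we fix a sender type and drop $s$. Let $\hat F_t$ be the empirical cdf of the sender's shocks toward type $t$. Let $Y$ be her optimal link shares and $M_n$ her maximized utility. Put
$$W_n=\mathbb EM_n,\qquad W(U,V)=\max_{y\in\mathcal Y}\{U'y-C_V(y)\},\qquad S_t=\sum_{j\text{ of type }t}(f'/f)(\epsilon_j).$$
Statements about sequences also hold along subsequences of $n$. We never use $\sum_t\pi_t=1$, so the results apply to each coordinate separately when $V$ is diagonal.

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** *Step 1: approximation.* The cheapest portfolio with shares $y$ costs $\sum_tw_{nt}\int_0^{y_t/w_{nt}}\hat F_t^{-1}$. This differs from $\sum_tw_{nt}L(y_t/w_{nt})$ by at most $\sum_t\int|\hat F_t-F|$. By the Minkowski and Marcinkiewicz–Zygmund inequalities, the $L^l$ norm of this bound, for $l\ge2$, is at most a constant times $n^{-1/2}\int\{F(1-F)\}^{1/l}$. The integral is finite. Hence, if $(U_n,V_n)\to(U,V)$, then for all $\eta>0$ and all $l$,
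$$W_n(U_n,V_n)\to W(U,V),\qquad\Pr\{\operatorname{dist}(Y,\mathcal M(U,V))>\eta\}=O(n^{-l}).\tag{A.1}$$

*Step 2: differentiability.* The function $M_n$ is Lipschitz in $(U,V,\epsilon)$, and the optimal portfolio $g$ is almost surely unique. Thus $\rho_n=\nabla_UW_n$. Since $\partial M_n/\partial\epsilon_j=-g_j/m$, integration by parts gives $\rho_n=\mathbb E[M_nS]$. Differentiating under the expectation in the direction $(\dot U,\dot V)$ yields
$$d\rho_n=\mathbb E\big[(\dot U'Y+\tfrac12Y'\dot VY)S\big].\tag{A.2}$$
This is continuous in $(U,V)$ by dominated convergence. In particular $J_n:=\partial_U\rho_n=\mathbb E[SY']$ is the Hessian of $W_n$ and is symmetric.

*Step 3: inversion.* Every portfolio is optimal with positive probability, so $\rho_n$ takes interior values. Linking to all members of the types with $U_t>0$ shows that $W_n\ge\sum_tw_{nt}[U_t]_+-c$, where $c$ is uniform in $n$ and in bounded $V$. For interior $x$, the function $U'x-W_n(U,V)$ therefore has a maximizer, which solves $\rho_n=x$.

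Suppose that $\rho_n(U,V)=\rho_n(U+u,V)$. The quantity $u'\{Y(U+u)-Y(U)\}$ is the sum of the two nonnegative losses from interchanging the optimal portfolios, and its mean is zero. So $Y(U+u)=Y(U)$ almost surely. Shifting $U$ is equivalent to shifting the shocks, which preserves null sets. Hence $Y(U+lu)=Y(U)$ almost surely for every integer $l$. Letting $l\to\pm\infty$ gives $u=0$. This proves (i).

*Step 4: the limit.* The function $W(\cdot,V)$ is the convex conjugate of $\bar C_V$, and its subdifferential is $\operatorname{conv}\mathcal M(U,V)$. Thus $U$ maximizes $U'x-W(U,V)$ exactly when $U\in\partial\bar C_V(x)$, or equivalently when $x\in\operatorname{conv}\mathcal M(U,V)$.

If there were two such $U$, then $W$ would be affine between them. A maximizer $y$ at their midpoint would be a maximizer at both, and both would equal $\nabla C_V(y)$. So the subgradient is unique.

The bound in Step 3 shows that $\Psi_n(x_n,V_n)$ is bounded. By (A.1), each of its limit points maximizes $U'x-W(U,V)$ and so equals $\Psi(x,V)$. The same argument with $W$ in place of $W_n$ gives continuity. This proves (ii).

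*Step 5: the auxiliary variable.* Since $\mathbb E[c-\epsilon]_+=\max_q\{cq-L(q)\}$, the objective in (5.6) of RS equals
$$\max_{y\in\mathcal Y}\big\{U'y-C_V(y)-\tfrac12(\omega-\Phi'y)'\Lambda(\omega-\Phi'y)\big\}.$$
The expression in braces is strictly concave in $y$. It is strictly convex and coercive in the coordinates of $\omega$ with negative eigenvalues. It therefore has a unique saddle point in these variables, where those coordinates agree with $\Phi'y$. Maximizing over the remaining coordinates gives exactly the solutions $\Lambda\omega=\Lambda\Phi'y$ with $y\in\mathcal M(U,V)$. Finally, the first-order condition $y_t=\pi_tF(U_t+(Vy)_t)$ shows that $Vy$ determines $y$. ∎

**Proof of Theorem 3.1 and Corollary 3.1.** Equation (A.1) gives the concentration of $Y_i$ and hence $\mu_s\in\operatorname{conv}\mathcal M_s$. Part (i) follows from Lemma 3.1(ii).

The right side of (3.2) minus the left side is $C_{V_s}(y)-C_{V_s}(\mu_s)-\nabla C_{V_s}(\mu_s)'(y-\mu_s)$. This is nonnegative for all $y$ if $\mu_s\in\mathcal M_s$. If (3.2) fails, $\mu_s$ therefore lies at a positive distance from the compact set $\mathcal M_s$, while belonging to its convex hull. This proves (ii).

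Part (iii) is the usual supermodularity argument. For $y,z\in\mathcal M_s$, the sum of the objective at $y\vee z$ and $y\wedge z$, minus the sum at $y$ and $z$, equals $[y-z]_+'V_s[z-y]_+$. This cannot be positive, so $y$ and $z$ are ordered.

For the corollary, take $y=\pi$ in (3.2) to get $(\pi-\mu_s)'V_s(\pi-\mu_s)\le2\sum_t\pi_t\log(1/p_{st})$. Then bound $(\pi-\mu_s)'V_s\mu_s$ using $\mu_s\le\frac{\bar p}{1-\bar p}(\pi-\mu_s)$. ∎

**Proof for Example 3.1.** Consider $uq+vq^2/2-L(q)$ and put $h=u+v/2$. The objective is $h(q-\frac12)$ plus a function symmetric about $\frac12$. Its first-order condition is $\operatorname{logit}q=h+v(q-\frac12)$.

If $h<0$, every maximizer lies below $\frac12$, where strict concavity of the logit gives exactly one root. The case $h>0$ is symmetric. If $h=0$, the maximizer is $\frac12$ for $v\le4$, and the maximizers are $\ell(v)$ and $1-\ell(v)$ for $v>4$. In the latter case the second derivative is negative at both, again by strict concavity. Hence $u=\Psi(p,v)$ reads
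$$h=(\tfrac12-p)\min\{0,\,v-\bar v(p)\}\quad\text{for }p<\tfrac12,\tag{A.3}$$
and it requires $h\ge0$ for $p\ge\frac12$.

In the example, $h=(\kappa-\gamma)(p^*-p)$. For $p<p^*$ we have $h>0$, contrary to (A.3). For $p^*\le p<\frac12$ we have $2\gamma p>\bar v(p)$, so (A.3) holds only at $p=p^*$. For $p\ge\frac12$ we have $h<0$, which is excluded. ∎

We next describe the optimal portfolio near a tie. Suppose that $\mathcal M(U,V)$ consists of affinely independent points $y^k$ with positive definite $H_k$, and let $(U_n,V_n)\to(U,V)$. Put $c^k=U+Vy^k$ and $D_k=\operatorname{diag}(\pi_tf(c^k_t))$. Then $I-D_kV=D_kH_k$ is nonsingular. By the implicit function theorem, the map with coordinates
$$\mathcal G_{nt}(y)=y_t-w_{nt}F(U_{nt}+(V_ny)_t)$$
has a unique zero $y^k_n$ near $y^k$ for large $n$, and $y^k_n\to y^k$. With $c_n^k=U_n+V_ny^k_n$ and $t(j)$ the type of $j$, define
$$\Pi_{nk}=\frac1m\sum_j[c^k_{n,t(j)}-\epsilon_j]_+-\tfrac12y_n^{k\prime}V_ny_n^k,\qquad e^k_{nt}=\sqrt m\,w_{nt}(\hat F_t-F)(c^k_{nt}).$$
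Put $Z_{nk}=\sqrt m(\Pi_{nk}-\mathbb E\Pi_{nk})$ and $a_{nk}=\sqrt m\,\mathbb E(\Pi_{nk}-\Pi_{n1})$. Direct calculation gives
$$\mathbb E\Pi_{nk}=U_n'y_n^k+\tfrac12y_n^{k\prime}V_ny_n^k-\sum_tw_{nt}L(y^k_{nt}/w_{nt}).\tag{A.4}$$
By the envelope theorem, the derivative of (A.4) in the direction $(\dot U,\dot V)$ is $\dot U'y_n^k+\frac12y_n^{k\prime}\dot Vy_n^k$.

By Lyapunov's theorem, $(Z_n,e_n^1,\dots,e_n^K,S/\sqrt m)$ converges to a centered normal vector $(Z,e^1,\dots,e^K,\bar S)$, and its moments of each order are bounded. Integration by parts gives
$$\operatorname{Cov}(\bar S,Z_k)=y^k,\qquad\operatorname{Cov}(\bar S,e^k)=D_k.\tag{A.5}$$
The vector $\tilde Z=(Z_k-Z_1)_{k\ge2}$ thus satisfies $\operatorname{Cov}(\bar S,\tilde Z)=A$. Since $A$ has full column rank, $\tilde Z$ is nonsingular normal. It follows that the probit map $\lambda$ is a diffeomorphism onto the open simplex with a symmetric positive definite Jacobian $\nabla\lambda$ (see Hofbauer and Sandholm, 2002, proof of Theorem 2.1).

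Let $k^*$ index the class nearest to $Y$, and put $\xi_n=\sqrt m(Y-y_n^{k^*})$.

**Lemma A.1.** (i) The moments of $\xi_n$ of each order are bounded, and $\xi_n=(I-D_{k^*}V)^{-1}e_n^{k^*}+o_p(1)$. (ii) With probability tending to one, $k^*$ maximizes $a_{nk}+Z_{nk}$. (iii) $\rho_n(U_n,V_n)=y^1+A\lambda(a_n)+o(1)$.

*Proof.* (i) Put $\hat c=U_n+V_nY$. No change of a single link is profitable. For a constant $c$, this implies
$$w_{nt}\hat F_t(\hat c_t-c/m)\le Y_t\le w_{nt}\hat F_t(\hat c_t+c/m).\tag{A.6}$$
Therefore $|\mathcal G_{nt}(Y)|\le\sup|\hat F_t-F|+O(1/m)$. On a fixed small ball around $y^k$, the norm $\|\mathcal G_n(y)\|$ is at least a constant times $\|y-y_n^k\|$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the moments of $\xi_n$ on these balls, and (A.1) handles their complement.

Equation (A.6) and the asymptotic equicontinuity of the empirical process give $\sqrt m\,\mathcal G_n(Y)=e_n^{k^*}+o_p(1)$. Expanding $\mathcal G_n$ at $y_n^{k^*}$ completes (i).

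(ii) For each $k$, the utility of a portfolio $g$ with shares $y$ can be written as
$$\frac1m\sum_jg_j(c^k_{n,t(j)}-\epsilon_j)-\tfrac12y_n^{k\prime}V_ny_n^k+\tfrac12(y-y_n^k)'V_n(y-y_n^k).$$
The portfolio $g_j=1\{\epsilon_j\le c^k_{n,t(j)}\}$ has shares $y^k_n+e^k_n/\sqrt m$, so $M_n\ge\Pi_{nk}-O_p(1/m)$. Taking the optimal portfolio and $k=k^*$ gives $M_n\le\Pi_{nk^*}+O_p(1/m)$. Thus $k^*$ maximizes $a_{nk}+Z_{nk}$ up to $O_p(m^{-1/2})$. The differences of the $Z_{nk}$ have continuous limit laws, so their distribution functions converge uniformly. Near-ties therefore have vanishing probability, whatever the sequence $a_n$.

(iii) The same uniform convergence shows that $\lambda(a_n)$ approximates the probabilities of $k^*=2,\dots,K$. Combine this with (i). ∎

**Proof of Proposition 3.1.** Put $U_n=\Psi_n(x_n,V_n)$, which converges by Lemma 3.1. Lemma A.1(iii) gives $\lambda(a_n)\to(\lambda_2,\dots,\lambda_K)'$, so $a_n\to a^0$. Hence $(k^*,\xi_n,S/\sqrt m)$ converges in distribution and in moments. In the limit, $k^*$ maximizes $a^0_k+Z_k$ and $\xi=(I-D_{k^*}V)^{-1}e^{k^*}$.

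Let $\varphi_n\to\varphi$ be polynomials of degree at most two such that $\varphi_n(y_n^k)$ does not depend on $k$. Since $\mathbb ES=0$,
$$\mathbb E[\varphi_n(Y)S]=\mathbb E\big[\{\varphi_n(Y)-\varphi_n(y_n^{k^*})\}S\big]\to\mathbb E\big[\{\nabla\varphi(y^{k^*})'\xi\}\bar S\big].\tag{A.7}$$

Define $A_n$ and $N_n$ from the points $y^k_n$, with $N_n\to N$. The coordinates of $N_n'y$ qualify as $\varphi_n$, so $J_nN_n=O(1)$. By (A.5), $N'\bar S$ is independent of $\tilde Z$. Conditioning on $\tilde Z$ gives $\mathbb E[1\{k^*=k\}e^k\bar S'N]=\lambda_kD_kN$. Since $(I-D_kV)^{-1}D_k=H_k^{-1}$, equation (A.7) yields
$$N_n'J_nN_n\to N'RN.$$
Next, $\mathbb E[\bar S\mid\tilde Z]=A\operatorname{Var}(\tilde Z)^{-1}\tilde Z$. Differentiating the normal density in the definition of $\lambda$ then gives
$$J_n/\sqrt m\to\mathbb E[\bar S(y^{k^*}-y^1)']=A\nabla\lambda(a^0)A'.$$
This proves the claim about eigenvalues.

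In the basis $(A_n,N_n)$, the first diagonal block of the symmetric matrix $J_n$ is $\sqrt m$ times a matrix with a positive definite limit. The off-diagonal blocks are bounded, and the second diagonal block tends to $N'RN$. Block inversion gives $J_n^{-1}\to B$. By the inverse function theorem, $\Psi_n$ is continuously differentiable near $(x_n,V_n)$, with $\partial_x\Psi_n=J_n^{-1}$.

For the derivative in $V$, choose $u_n$ in the span of $A_n$ so that $\varphi_n(y)=u_n'y+\frac12y'\dot Vy$ is constant on the points $y_n^k$. Affine independence makes this possible and gives $u_n\to u$. By (A.2),
$$\partial_V\Psi_n[\dot V]=-J_n^{-1}\mathbb E[\tfrac12(Y'\dot VY)S]=u_n-J_n^{-1}\mathbb E[\varphi_n(Y)S].$$
By (A.7), this converges to $u$ plus a vector in the range of $B$. Since $A'B=0$, the limit satisfies (3.4).

The limiting derivative does not depend on the sequence. So for each $\eta>0$ there is a ball around $(x,V)$ on which $\nabla\Psi_n$ exists and is within $\eta$ of that limit for all large $n$. Apply the mean value inequality on the ball and let $n\to\infty$. This shows that the limit is the derivative of $\Psi$. ∎

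### A.2 Proofs in Section 4

We use two facts. The first follows from Proposition 3.1.

**(D)** For each $\eta>0$ there is a ball around $(\theta_0,\mu_0)$ on which $\Xi_n$ is continuously differentiable, with derivative within $\eta$ of $(\Xi_\theta,\Xi_\mu)$, for all large $n$.

**(G)** Suppose that the derivative of a map is sufficiently close to a fixed surjective matrix on a ball. If the value of the map at the center is sufficiently small relative to the radius, then the map has a zero whose distance from the center is at most a constant times the norm of that value. The constants depend only on the matrix (Graves, 1950).

**Proof of Lemma 4.1.** Apply the preceding proof at the equilibrium coefficients of one type. Consider the vector
$$\big((A_n'A_n)^{-1}A_n'(Y_i-y_n^1),\ \sqrt mN_n'(Y_i-y_n^1)\big).$$
It has bounded moments and converges in distribution to $((1\{k^*=k\})_{k\ge2},N'\xi)$.

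No nontrivial linear combination of this limit is constant. A nonzero coefficient on $N'\xi$ rules out atoms, because each $e^k$ is nonsingular normal. A nontrivial combination of the indicators alone is not constant, because every class has positive probability. The limiting covariance is therefore nonsingular.

The vectors are independent across individuals. Lyapunov's theorem gives the normal limit, and Chebyshev's inequality gives convergence of the sample covariance. ∎

**Proof of Theorem 4.1.** At $(\theta_0,\mu_n)$ we have $a_n\to a^0$. Take a deterministic sequence $(\theta_n^\circ,\mu_n^\circ)$ within $O(n^{-1/2})$ of $(\theta_0,\mu_n)$. By the envelope formula following (A.4), the corresponding $a_n$ equals
$$a^0+\sqrt n\{\Delta_\theta(\theta_n^\circ-\theta_0)+\Delta_\mu(\mu_n^\circ-\mu_n)\}+o(1).$$
Lemma A.1(iii) gives the expansion along every such sequence. It thus holds uniformly on neighborhoods of radius $O(n^{-1/2})$, which proves (4.1).

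At $\hat\theta=\theta_0$ we have $\tau_n\to_d\Delta_\mu A\zeta$, which is almost surely nonzero. Since $\lambda$ and $A$ are injective, (i) follows.

For (ii), let $\theta^\circ$ equal $\hat\theta$ on the event $\|\hat\theta-\theta_0\|\le\delta_n$ and $\theta_0$ elsewhere. By (4.1), the residual at $\theta^\circ$ has the nonzero limit in (i). On the event, this residual equals the residual at $\hat\theta$, which is $o_p(1)$. The probability of the event must tend to zero. ∎

**Proof of Theorem 4.2.** Since $\Delta_\theta$ is surjective, some $\theta^\circ=\theta_0+O_p(n^{-1/2})$ has $\tau_n=0$. By (4.1), $\mathcal L_n(\hat\theta)\le\mathcal L_n(\theta^\circ)=o_p(1)$. Hence $P_n(\hat\theta,\hat\mu)\to_p\mu_0$.

The relation $\nu=P_n(\theta,\hat\mu)$ is equivalent to
$$U_{ns}(\theta,\hat\mu)-\Psi_{ns}(\nu_s,V_{ns}(\theta,\hat\mu))=0\quad\text{for all }s.\tag{A.8}$$
Lemma 3.1(ii) and Assumption 2(iii) then give $\hat\theta\to_p\theta_0$.

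Put $\vartheta=\sqrt n(\theta-\theta_0)$, $z=\sqrt n(\nu-\hat\mu)$ and $\zeta_n=\sqrt n(\hat\mu-\mu_n)$. On shrinking neighborhoods, Proposition 3.1 shows that $\sqrt n$ times the left side of (A.8) is
$$\Xi_\theta\vartheta-Bz+\Xi_\mu\zeta_n+o_p(1+\|\vartheta\|+\|z\|).$$
Also $n\mathcal L_n=z'Qz\,(1+o_p(1))$ for a positive definite diagonal matrix $Q$.

The matrix $(\Xi_\theta,-B)$ is surjective. Indeed, a vector orthogonal to the range of $B$ has the form $Ac$, and orthogonality to the range of $\Xi_\theta$ gives $c'\Delta_\theta=0$, so $c=0$. Since $\Xi_\theta$ is injective, the problem
$$\min_{\vartheta,z}z'Qz\quad\text{subject to}\quad\Xi_\theta\vartheta-Bz+\Xi_\mu\zeta_n=0\tag{A.9}$$
has a unique solution $(\vartheta_n,z_n)$, which is a fixed linear function of $\zeta_n$.

By (G), an exact solution of (A.8) lies within $o_p(1)$ of $(\vartheta_n,z_n)$ in these coordinates. The coordinates $(\hat\vartheta,\hat z)$ of the QMLE therefore satisfy $\hat z'Q\hat z\le z_n'Qz_n+o_p(1)$. Thus $\hat z=O_p(1)$, and injectivity gives $\hat\vartheta=O_p(1)$. So $(\hat\vartheta,\hat z)$ satisfies the constraint in (A.9) up to $o_p(1)$, and strict convexity gives $\hat\vartheta=\vartheta_n+o_p(1)$.

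Lemma 4.1 supplies the limit $\mathcal H\zeta$. Multiplying the constraint by $A'$ gives $\Delta_\theta\mathcal H=-\Delta_\mu A$. ∎

**Proof of Theorem 4.3(i).** We omit the subscript on the true parameters. Since $V_s$ is diagonal, the problem separates into one scalar problem for each pair $(s,t)$, with quadratic coefficient $v_t=2\gamma\pi_tp_{tt}$. Example 3.1 gives $p_{ss}=\beta/(\kappa-\gamma\pi_s)$. These three values are distinct, and so are the $v_s$.

Put $z=e^\alpha$. For $s\ne t$, the first-order condition bounds every maximizer by $F(\alpha+v_t)$, so $p_{st}=O(z)$. For small $z$, equation (A.3) therefore gives, near any solution,
$$\Xi_{ss}=\beta-(\kappa-\gamma\pi_s)p_{ss},\qquad\Xi_{st}=\alpha-\kappa p_{ts}+v_tp_{st}-\operatorname{logit}p_{st}.\tag{A.10}$$
The map $p_{st}\mapsto F(\alpha-\kappa p_{ts}+v_tp_{st})$ on the six cross-type probabilities is a contraction for small $z$. Hence the solution is unique, and the block triangular matrix $\Xi_\mu$ is nonsingular. Theorem 3.1 shows that every sequence of equilibria converges to this solution.

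Each type has two classes, which differ only in the own-type coordinate. Their weights are positive and their Hessians are positive definite. So regularity holds, and $N$ selects the cross-type coordinates.

Expanding (A.10) gives $p_{st}=z+(v_t-\kappa-1)z^2+O(z^3)$. We claim that, for small $z$, the four vectors
$$1,\qquad p_{ts},\qquad v_tp_{st},\qquad v_t^2p_{st},\tag{A.11}$$
indexed by the pairs $s\ne t$, are linearly independent. Subtract the constant $z-(\kappa+1)z^2$ from the second and divide it by $z^2$. Divide the last two by $z$. The resulting vectors tend to $1,v_s,v_t,v_t^2$. In a vanishing combination of these limits, fixing $t$ and varying $s$ eliminates $v_s$. What remains is a quadratic with three distinct roots, so it is zero. This proves the claim.

Suppose that $\theta_0+\dot\theta\in\Theta$ solves $\Xi(\cdot,\mu_0)=0$. Since $|\gamma|\le\bar\gamma$ on $\Theta$, the cross-type formula in (A.10) holds at $\mu_0$ throughout $\Theta$ for small $z$. Thus $\dot\alpha-\dot\kappa p_{ts}+(\dot\gamma/\gamma)v_tp_{st}=0$. By (A.11), $\dot\alpha=\dot\kappa=\dot\gamma=0$. An own-type equation then gives $\dot\beta=0$.

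Now suppose that $N'\Gamma\dot\theta=0$. Then $\dot\alpha-\dot\kappa p_{ts}+\dot v_tp_{st}=0$, where dots denote derivatives along the equilibrium. With $\varrho=\kappa/\gamma$, we have $v_t=2\beta\pi_t/(\varrho-\pi_t)$, so
$$\dot v_t=\Big(\frac{\dot\beta}\beta-\frac{\dot\varrho}\varrho\Big)v_t-\frac{\dot\varrho}{2\beta\varrho}v_t^2.$$
By (A.11), $\dot\theta=0$. Hence $N'\Gamma$, and with it $\Xi_\theta$, has full column rank. All bounds on $z$ are locally uniform in the other parameters. ∎

**Proof of Theorem 4.3(ii).** *Step 1: the three ties cannot all be restored.* In the finite game, $U_{n,ss}=\beta-\kappa p_{ss}-\gamma p_{ss}/(n-2)$, and the corresponding diagonal entry of $V_{ns}$ is $2\gamma p_{ss}(n-1)/(n-2)$. At $(\theta,\hat\mu)$, the analogue of $h=u+v/2$ is therefore
$$h_{ns}(\theta)=\beta-\kappa\hat p_{ss}+\gamma\pi_{ns}\hat p_{ss},\qquad\pi_{ns}=\frac{n_s-2}{n-2}.$$
By symmetry, the two values in (A.4) coincide when $h_{ns}=0$. Near a tie with coefficient $v>4$, the envelope formula thus shows that the probit index of the high class is
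$$a_{ns}=\{\pi_s(1-2\ell(v))+o(1)\}\sqrt n\,h_{ns}.\tag{A.12}$$

Put $d_n=(\hat p_{22}-\hat p_{33},\ \hat p_{33}-\hat p_{11},\ \hat p_{11}-\hat p_{22})$. Its limit $d$ has no zero entry. For every $\theta$,
$$\sum_sd_{ns}h_{ns}(\theta)=\gamma\chi_n,\qquad\chi_n=\sum_sd_{ns}\pi_{ns}\hat p_{ss}.\tag{A.13}$$
If $\hat\mu$ is replaced by $\mu_n$, then $\sqrt n\chi_n$ converges, by (A.12), (A.13) and $a_n\to a^0$. Differentiating (A.13) at the limit shows that the derivative of $\chi_n$ in $\hat p_{ss}$ tends to $-d_s(\kappa_0-\gamma_0\pi_s)/\gamma_0\ne0$. By Lemma 4.1, $\sqrt n\chi_n$ has a nondegenerate normal limit. For every $b$, the event $\mathcal E_n=\{\sqrt n\chi_n\ge b\}$ thus has a positive limiting probability.

*Step 2: shrinking the parameter lowers the cost of a broken tie.* For $\sigma$ near $1$, put $\theta^\sigma=(\sigma\beta_0,\sigma\kappa_0,\sigma\gamma_0,\alpha_0)$. At $(\theta^\sigma,\mu_0)$ all three own-type problems are still tied, with coefficients $\sigma v_s$. Define
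$$q_s(\sigma)=\begin{cases}1-\ell(\sigma v_s)&\text{if }d_s>0,\\ \ell(\sigma v_s)&\text{if }d_s<0,\end{cases}\qquad\mathcal K_s(\sigma)=\pi_s^2\operatorname{kl}(p_{ss},q_s(\sigma)).$$
We have $\ell'<0$, because $\bar v(p)=4\operatorname{artanh}(1-2p)/(1-2p)$ has a negative derivative on $(0,\frac12)$. Since $\ell(v_s)<p_{ss}<1-\ell(v_s)$, it follows that $\mathcal K_s'(1)>0$.

The limiting cross-type fitted probabilities are smooth in $\sigma$ and are correct at $\sigma=1$. Their contribution $\mathcal K_0(\sigma)$ to the criterion is therefore $O((1-\sigma)^2)$. Let $\bar s$ minimize $\mathcal K_s(1)$ over $s=1,2,3$. We can fix $\sigma<1$ with $\theta^\sigma$ interior to $\Theta$, with $\sigma v_s>\bar v(p_{ss})$ for all $s$, and with
$$3\eta:=\mathcal K_{\bar s}(1)-\mathcal K_{\bar s}(\sigma)-\mathcal K_0(\sigma)>0.\tag{A.14}$$

*Step 3: a lower bound near $\theta_0$.* Consider deterministic sequences of arguments $(\theta,\hat\mu)\to(\theta_0,\mu_0)$ with $\sqrt n\chi_n\to\infty$. By (A.13), every subsequence has a further subsequence along which $\sqrt n\,d_{ns}h_{ns}\to\infty$ for some $s$. By (A.12) and Lemma A.1(iii), the fitted probability for $(s,s)$ then tends to $q_s(1)$. All terms of $\mathcal L_n$ are nonnegative, so $\liminf\mathcal L_n\ge\mathcal K_{\bar s}(1)$.

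Arguing by contradiction, we obtain $\delta>0$ such that, for all large $b$ and $n$,
$$\inf_{\|\theta-\theta_0\|\le\delta}\mathcal L_n(\theta)\ge\mathcal K_{\bar s}(1)-\eta\quad\text{on }\mathcal E_n\cap\{\|\hat\mu-\mu_0\|\le\delta\}.\tag{A.15}$$

*Step 4: a better value elsewhere.* Set $\gamma=\sigma\gamma_0$ and $\alpha=\alpha_0$. For each of the two types $t\ne\bar s$, Lemma 3.1 gives a value of $h_{nt}$ that fits $\hat p_{tt}$ exactly, and this value tends to zero in probability. By Lemma A.1(iii) and (A.12), $\sqrt n\,h_{nt}$ converges in probability to a constant.

Choose $(\beta,\kappa)$ to produce these two values. The linear system is nonsingular in the limit, because the $p_{tt}$ are distinct. The resulting parameter $\theta_n^\circ$ converges in probability to $\theta^\sigma$. By (A.13),
$$\sqrt n\,d_{n\bar s}h_{n\bar s}(\theta_n^\circ)=\sigma\gamma_0\sqrt n\chi_n+c+o_p(1)$$
for a constant $c$. For large $b$, Lemma A.1(iii) therefore puts the remaining own-type fitted probability close to $q_{\bar s}(\sigma)$ on $\mathcal E_n$. Hence, on $\mathcal E_n$ and outside an event of vanishing probability,
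$$\mathcal L_n(\theta_n^\circ)\le\mathcal K_{\bar s}(\sigma)+\mathcal K_0(\sigma)+\eta=\mathcal K_{\bar s}(1)-2\eta.$$
Comparison with (A.15) gives $\liminf\Pr(\|\hat\theta-\theta_0\|>\delta)\ge\lim\Pr(\mathcal E_n)>0$. ∎

### A.3 Proofs in Section 5

**Proof of Theorem 5.1.** The feasible set in (5.1) is compact and contains $(\theta_0,\mu_n)$. By Lemma 4.1, $\hat\Omega$ is invertible with probability tending to one, and the criterion at $\mu_n$ is $O_p(1)$. Hence $\Upsilon_n(\tilde\mu-\mu_n)=O_p(1)$, and in particular $\tilde\mu-\mu_n=O_p(n^{-1/2})$. Theorem 3.1(i) and Assumption 2(iii) give $\tilde\theta\to_p\theta_0$.

Both $(\tilde\theta,\tilde\mu)$ and $(\theta_0,\mu_n)$ are zeros of $\Xi_n$. By (D),
$$\tilde\mu-\mu_n=(\Gamma+o_p(1))(\tilde\theta-\theta_0).$$
Since $\Gamma$ is injective, the first claim follows. Multiplying by $\Upsilon_n$ gives
$$\Upsilon_n(\tilde\mu-\mu_n)=(\Gamma_*+o_p(1))\,n(\tilde\theta-\theta_0).$$
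Under the rank condition, therefore, $n(\tilde\theta-\theta_0)=O_p(1)$.

Conversely, (D) and (G), applied in $\mu$, show that at $\theta_0+\vartheta/n$ there is an equilibrium $\mu$ with $\Upsilon_n(\mu-\mu_n)=\Gamma_*\vartheta+o(1)$, uniformly over bounded $\vartheta$. Put $z_n=\Upsilon_n(\hat\mu-\mu_n)$. At these equilibria and at the estimator, the criterion equals
$$(z_n-\Gamma_*\vartheta)'\Sigma^{-1}(z_n-\Gamma_*\vartheta)+o_p(1).$$
This quadratic is strictly convex, so
$$n(\tilde\theta-\theta_0)=(\Gamma_*'\Sigma^{-1}\Gamma_*)^{-1}\Gamma_*'\Sigma^{-1}z_n+o_p(1).$$
Lemma 4.1 gives the normal limit.

Finally, let $J_n$ be block diagonal over types. At $(\tilde\theta,\tilde\mu)$, the chain rule gives $\partial_\theta\Xi_n=J_n^{-1}\partial_\theta P_n$ and $\partial_\mu\Xi_n=J_n^{-1}(\partial_\mu P_n-I)$. By (D), $\hat\Gamma\to_p\Gamma$, and so $\Upsilon_n\hat\Gamma/n\to_p\Gamma_*$. Therefore
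$$n^{-2}\hat\Gamma'\hat\Omega^{-1}\hat\Gamma=(\Upsilon_n\hat\Gamma/n)'(\Upsilon_n\hat\Omega\Upsilon_n')^{-1}(\Upsilon_n\hat\Gamma/n)\to_p\Gamma_*'\Sigma^{-1}\Gamma_*.\qquad∎$$
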